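# Mean Estimation from Positive and Unlabeled Data with Heterogeneous Class Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-dimensional Gaussian mean from observations of unequal quality. The $i$-th observation comes from the Gaussian with probability $\pi_i$, and from an arbitrary distribution otherwise. The known bounds on the minimax squared error differ by a factor of $\sqrt d$, and the rate was open even for one trusted and one untrusted dataset. We determine it up to universal constants, for every dimension and every sequence of class priors, whenever it is below a constant. Our tool is penalized partial matching, which was introduced for class-prior estimation. The rate is a sum of about $\log^* d$ terms, and the sum cannot be replaced by its largest term. For positive and unlabeled data the rate has a closed form and is attained without knowing the class prior. We also determine the rate when an adversary chooses the negative points after seeing the data. It can be larger by a factor of order $\sqrt d$.

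## 1 Introduction

Consider independent observations $x_1,\dots,x_N\in\mathbb R^d$ with laws
$$x_i\sim\pi_i\gamma_\mu+(1-\pi_i)Q_i,\qquad \gamma_\mu=\mathcal N(\mu,I_d).\tag{1}$$
The Gaussian is the positive class. The negative classes $Q_i$ are arbitrary and unknown. The class priors $1\ge\pi_1\ge\dots\ge\pi_N>0$ are known, and we write $L_i=\ln(1/\pi_i)$. We wish to estimate $\mu$, and measure the best possible accuracy by
$$\mathcal R=\inf\Big\{r:\ \text{some }\hat\mu\text{ satisfies }\sup_{\mu,Q_1,\dots,Q_N}\Pr\big(\|\hat\mu-\mu\|^2>r\big)\le\tfrac15\Big\}.$$
A basic special case consists of $n$ positive samples, with prior $1$, and $n'$ unlabeled samples, with a common prior $\pi=e^{-L}$. In robust statistics this is called *semi-verified learning* (Charikar et al., 2017).

A natural strategy is to keep the $k$ most reliable observations and apply a robust estimator to them. The best $k$ gives squared error of order
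$$F=\min_{k\le N}\Big\{\frac dk+L_k^2\Big\}.\tag{2}$$
Chaudhuri et al. (2025) proved that $F/\sqrt d\lesssim\mathcal R\lesssim F$ when $F$ is small. They left the gap open and asked for the optimal rate in the semi-verified case. Chen et al. (2025) then showed that a dimension-free number of trusted samples suffices for accuracy $\varepsilon$, given $d^{O(L^2/\varepsilon^2)}$ untrusted ones.

We settle both questions with the idea of du Plessis et al. (2016). They estimate a class prior by fitting a multiple of the positive density under the unlabeled density, with an infinite penalty for overshooting. We apply this test to candidate positive densities.

We first construct basis functions for which the test reduces any set of candidate means to a short list. We then repeat the reduction on increasingly reliable data, and prove a matching lower bound. Finally, we treat an unknown class prior and adaptively chosen negative points. Table 1 summarizes the results.

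**Table 1.** Minimax squared errors, up to constants, when they are below a constant.

| Setting | Rate |
|---|---|
| Model (1), Theorem 1 | $\Psi$, defined in (5) |
| Positive and unlabeled data, Theorem 2 | $\min\Big\{\dfrac dn,\ \dfrac d{n'}+\dfrac{L^2}{\ln(e+n'L^2/d)}+\min\Big(L^2,\dfrac L{\sqrt n}\Big)\Big\}$ |
| Adaptive negative points, Theorem 3 | $F$ |

Throughout, $c$ and $C$ are positive universal constants that may change between lines, and $\Phi$ is the standard normal distribution function. We write $a\asymp_1 b$ if $\min(a,1)$ and $\min(b,1)$ agree up to universal factors.

## 2 Mean estimation via penalized partial matching

We first explain why a one-sided criterion is useful, and then turn it into a procedure.

### 2.1 The limit of two-sided matching

A distribution $P=\pi\gamma_\mu+(1-\pi)Q$ is within total variation distance $1-\pi$ of $\gamma_\mu$. This fact alone leaves many candidates. If $P=\gamma_0$, it allows a whole $d$-dimensional ball of means with radius of order $1-\pi$. Locating $\mu$ much more precisely within that ball takes a number of trusted samples proportional to $d$.

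### 2.2 Partial matching with an infinite penalty

The penalized $L_1$-distance of du Plessis et al. (2016) between $\theta\gamma_\nu$ and $P$ equals $1-\theta$ if $\theta\gamma_\nu\le P$, and is infinite otherwise. In the example above, for $\theta>0$ it is finite only at $\nu=0$.

Let $\hat P$ be an empirical measure and let $\varphi_\ell$ be non-negative basis functions. With regularization parameter $\lambda$, their estimate of this distance takes the form
$$1-\theta+\frac1\lambda\sum_\ell\max(0,\beta_\ell)^2,\qquad\beta_\ell=\theta\int\varphi_\ell\,d\gamma_\nu-\int\varphi_\ell\,d\hat P.$$
Only positive $\beta_\ell$ are charged, so the negative class cannot produce evidence against the true mean. For the indicator of a set $A$, the charge begins at $\theta=\hat P(A)/\gamma_\nu(A)$. We reject $\nu$ when this estimate of its class prior is too small.

### 2.3 Choice of basis functions

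We want disjoint sets, each of which is unusually heavy under one candidate. Voronoi cells can have very unequal masses, so we balance them with weights.

**Lemma 1.** *There is a universal $\kappa>0$ with the following property. Let $M\ge2$ and $\varepsilon>0$, and let $\nu_1,\dots,\nu_M$ have pairwise distances at least $4\varepsilon$. There are numbers $h_1,\dots,h_M$ such that the disjoint cells*
$$A_i=\{x:\ \|x-\nu_i\|^2+2h_i<\|x-\nu_j\|^2+2h_j\ \text{ for all }j\ne i\}$$
*satisfy*
$$\gamma_\mu(A_i)\ge\Phi\big(\Phi^{-1}(1/M)+\varepsilon\big)\qquad\text{whenever }\|\mu-\nu_i\|\le\varepsilon.$$
*If $\varepsilon\le1$, the right side is at least $M^{-1}\exp(\kappa\varepsilon\sqrt{\ln M})$.*

### 2.4 The pruning procedure

The procedure PRUNE takes a countable set $S$ of candidates, a batch of observations with empirical measure $\hat P$, an integer $M\ge2$, and an accuracy $\varepsilon$.

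1. For every $M$-point subset of $S$ with pairwise distances at least $4\varepsilon$, form the cells of Lemma 1. Reject each $\nu_i$ with $\hat P(A_i)\le1/M$.
2. Return a maximal subset of the unrejected points with pairwise distances at least $4\varepsilon$. If every point is rejected, return any one point of $S$.

Among $M$ disjoint cells, one has empirical mass at most $1/M$. Hence **the output always has at most $M-1$ points.** By Lemma 1, when $\varepsilon\le1$ and $\nu_i$ is rejected, every Gaussian centered within $\varepsilon$ of $\nu_i$ has estimated class prior at most $\exp(-\kappa\varepsilon\sqrt{\ln M})$.

Our estimator alternates two operations. It prunes at most four times, on fresh batches. It then projects the data onto the span of the surviving points. Errors made in different rounds are therefore orthogonal.

## 3 Theoretical analysis

Section 3.1 analyzes one batch, and Section 3.2 gives the minimax rate. Sections 3.3 and 3.4 treat an unknown prior and adaptive negative points. The proofs are in Appendix A.

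### 3.1 Guarantees for one batch

We say that $S$ has *complexity at most $m$* if $|S|\le2^m$ or the ambient space has dimension at most $m$.

**Lemma 2.** *There is a universal $K\ge2$ with the following property. Let the batch consist of $b$ independent observations, each with class prior at least $e^{-L}$. Let $S$ be a fixed set of complexity at most $m$, where $m\ge1$, that contains a point within $\varepsilon$ of $\mu$. Suppose that, for some $v>0$ and $t=L^2/v$,*
$$50\,bv\ge me^{t/2},\qquad K\sqrt v\le\varepsilon\le1,\qquad 2^{t/8}\le M\le2^{1+t/8},\qquad M\ge2.$$
*Then, with probability at least $1-e^{-m}/100$, the output of PRUNE contains a point within $5\varepsilon$ of $\mu$.*

Thus a large batch of poor quality can reduce the complexity from $m$ to $t/8$. A smaller batch of better quality can then continue the work. We also need the standard guarantee for two-sided matching.

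**Lemma 3.** *Take $k$ observations with class priors at least $e^{-L}$, where $d/k+L^2\le c$. Let $\hat\mu$ minimize $\sup_H|\hat P(H)-\gamma_\nu(H)|$ over $\nu$, to within $1/k$, where $H$ ranges over halfspaces. Then $\|\hat\mu-\mu\|^2\le C(d/k+L^2)$ with probability at least $0.94$. This also holds in the adaptive model of Section 3.4.*

### 3.2 Estimation error

For an integer $m\ge1$, define
$$\psi(m)=\min_{k\le N}\left\{\frac mk+\frac{L_k^2}{m}+\frac{L_k^2}{\ln(e+kL_k^2/m)}\right\}.\tag{3}$$
The proofs use an implicit form of $\psi$. Call an index $k\le N$ *$(m,v)$-good* if
$$L_k^2\le vm\quad\text{and}\quad kv\ge m\exp(L_k^2/v).\tag{4}$$
Both conditions are preserved when $v$ increases. Let $v(m)$ be the least $v$ for which a good index exists.

**Lemma 4.** *Let $a>0$, $b\ge0$ and $g=a+b/\ln(e+b/a)$. For $v>0$,*
$$v\ge3g\ \Longrightarrow\ v\ge ae^{b/v}\ \Longrightarrow\ v\ge g/2.$$
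*Consequently, $\psi(m)/3\le v(m)\le3\psi(m)$.*

The first term in (3) is the sampling error in $m$ dimensions. The other two come from two ways in which the negative class can conceal a shift.

**Lemma 5.** *Let $0<\varepsilon\le1$, and let $\nu_\tau=\varepsilon\tau/\sqrt m$ for $\tau\in\{\pm1\}^m$.*

*(a) (Erasing.) There is one distribution $P$ on $\mathbb R^m$ with $P\ge e^{-\varepsilon\sqrt m}\gamma_{\nu_\tau}$ for all $\tau$.*

*(b) (Hiding.) For each $\ell\ge0$ there are distributions $P_\tau\ge e^{-\ell}\gamma_{\nu_\tau}$ with*
$$\mathrm{KL}(P_\tau\|\gamma_0)\le C\varepsilon^2\exp\big(-\ell^2/(16\varepsilon^2)\big).$$

Let $T_0=1$ and $T_{j+1}=2^{T_j}$. Let $J$ be the largest index with $T_J\le d$, so that $J$ is within one of the iterated logarithm $\log^*d$. For $0\le j\le J$, let $\mathcal M_j$ be the set of integers in $[T_j,\min(d,T_{j+1})]$. Define
$$\Psi=\sum_{j=0}^J\ \max_{m\in\mathcal M_j}\psi(m).\tag{5}$$

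**Theorem 1 (Minimax rate, arbitrary class priors).** *For all $d$, $N$ and $\pi_1,\dots,\pi_N$, we have $\mathcal R\asymp_1\Psi$.*

The sum appears because shifts in blocks of very different dimensions can be concealed simultaneously. The single term $\psi(\lceil\sqrt d\,\rceil)\gtrsim F/\sqrt d$ recovers the earlier lower bound.

### 3.3 Positive and unlabeled data

Now take $n\ge1$ samples from $\gamma_\mu$ and $n'\ge1$ samples with class prior $\pi=e^{-L}$. Define
$$\rho'=\frac d{n'}+\frac{L^2}{\ln(e+n'L^2/d)}+\min\Big(L^2,\frac L{\sqrt n}\Big),\qquad\rho=\min\Big(\frac dn,\ \rho'\Big).$$

**Theorem 2 (Minimax rate, semi-verified case).** *We have $\mathcal R\asymp_1\rho$. Moreover, one estimator that does not use $\pi$ has squared error at most $C\rho$ with probability at least $4/5$, whenever $\rho\le c$.*

Suppose that $\pi\le1/2$, and that we want a small error $\varepsilon$ with far fewer than $d/\varepsilon^2$ positive samples. Theorem 2 shows that the necessary and sufficient sample sizes are
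$$n=\Theta(L^2/\varepsilon^4),\qquad n'=d\exp\big(\Theta(L^2/\varepsilon^2)\big).$$
In particular, the unlabeled sample size is linear in $d$.

### 3.4 Adaptive negative points

In the *adaptive model*, we draw $z_1,\dots,z_N$ independently from $\gamma_\mu$, together with independent labels satisfying $\Pr(y_i=1)=\pi_i$. We observe $x_i=z_i$ when $y_i=1$. The other $x_i$ are chosen by an adversary who knows $\mu$ and all $(z_i,y_i)$. Model (1) is a special case. Let $\mathcal R_{\rm ad}$ be the corresponding minimax error.

**Theorem 3 (Minimax rate, adaptive case).** *For all $d$, $N$ and $\pi_1,\dots,\pi_N$, we have $\mathcal R_{\rm ad}\asymp_1F$.*

The new part is the lower bound. It shows that the gain from pruning is lost if the adversary sees the reliable observations before corrupting the others.

## 4 Related work

With equal priors, (1) is the contamination model of Huber (1964). Its rate is $d/N+L^2$ for small $L$ (Chen et al., 2018). The closest work on unequal priors is Chaudhuri et al. (2025). They found the rate for bounded distributions and for univariate Gaussians, and proved the bounds quoted in Section 1. Erasing by a normalized maximum of densities, as in Lemma 5(a), is a classical device that also underlies their lower bound.

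Semi-verified learning by first forming a short list is due to Charikar et al. (2017). Diakonikolas et al. (2018) bounded the list size by assigning disjoint mass to separated candidates. Chen et al. (2025) proved that the optimal list size at accuracy $\varepsilon$ is $\exp(\Theta(L^2/\varepsilon^2))$ for sufficiently large samples. Their proof enlarges cells and applies Gaussian isoperimetry, and Lemma 1 borrows that idea. We combine it with the equal-mass power diagrams of Aurenhammer et al. (1998). Their finite-sample guarantee comes with a running-time bound, whereas ours is statistical only.

A term like the third one in (3) gives the rate for Gaussian data missing not at random (Verchand et al., 2026). The underlying fact, that contamination can confine the evidence for a shift to the tails, also appears in Luo and Gao (2024). Canonne et al. (2023) separated oblivious from adaptive contamination for mean testing. The proof of Theorem 3 uses the standard exchangeability of a parameter and a draw from its posterior.

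## 5 Illustrations

We evaluate the rates in three examples, assuming in each that $F$ is small.

**Equal priors.** Here $\Psi\ge\max\{\psi(1),\psi(d)\}\ge\max\{L^2,d/N\}$. Thus $\mathcal R$ and $\mathcal R_{\rm ad}$ are both of order $F$.

**The full factor $\sqrt d$.** In Theorem 2, take $L^2=d/n$ and $n'\ge ne^{\sqrt d}$. Then $F=d/n$, while $\rho\asymp\sqrt d/n$. So both ends of the earlier range $[F/\sqrt d,F]$ occur.

**Slowly degrading quality.** Fix an integer $n$, let $N\ge nd^2$, and let $L_k^2=n^{-1}\ln\max(1,k/n)$. No index is good when $v<1/n$, since then $kv<k/n\le\exp(L_k^2/v)$. On the other hand, $k=nm^2$ is $(m,2/n)$-good. Hence $1/n\le v(m)\le2/n$ for all $m\le d$, and
$$\mathcal R\asymp\frac{1+\log^*d}{n},\qquad\mathcal R_{\rm ad}\asymp\frac{1+\ln d}{n}.$$
All terms of (5) have the same order here, so the sum is necessary.

## 6 Conclusion

We determined the minimax rate for a Gaussian mean under heterogeneous class priors, for both independent and adaptive negative points. Penalized partial matching attains the rate in the first model. For positive and unlabeled data, it does so without knowing the prior. Our results assume a known covariance and concern errors below a constant. We do not address computational efficiency or the corresponding regression problem.

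## A Proofs

We use three standard results.

- **Gaussian isoperimetry** (Borell, 1975). The open $\varepsilon$-neighborhood of a Borel set $B$ has $\gamma_0$-measure at least $\Phi(\Phi^{-1}(\gamma_0(B))+\varepsilon)$.
- **The VC inequality** (Devroye and Lugosi, 2001). For $b$ independent observations and a class of VC dimension at most $D$, where $D\ge1$, we have $\sup_A|\hat P(A)-\mathbb E\hat P(A)|\le C\sqrt{(D+s)/b}$ with probability at least $1-e^{-s}$. The proof by symmetrization, chaining and bounded differences does not require identical laws.
- **Polyhedra** (Blumer et al., 1989). Intersections of $M$ halfspaces in $\mathbb R^m$ have VC dimension at most $CmM\ln(2M)$.

### A.1 Proof of Lemma 1

Let $Z\sim\gamma_0$ and
$$G(h)=\mathbb E\max_i\big(\langle\nu_i,Z\rangle-h_i\big)+\frac1M\sum_ih_i.$$
This function is convex, and is unchanged when a constant is added to all $h_i$. On the subspace $\sum_ih_i=0$, Jensen's inequality gives $G(h)\ge-\min_ih_i$. So $G$ has a minimizer $h$. Put
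$$B_i=\{y:\ \langle\nu_i-\nu_j,y\rangle\ge h_i-h_j\ \text{ for all }j\}.$$
Ties have probability zero, so $G$ is differentiable, with $\partial_iG(h)=1/M-\gamma_0(B_i)$. Hence $\gamma_0(B_i)=1/M$.

Let $x=\nu_i+y+z$ with $y\in B_i$ and $\|z\|<2\varepsilon$. For $j\ne i$,
$$\begin{aligned}\|x-\nu_j\|^2-\|x-\nu_i\|^2&=\|\nu_i-\nu_j\|^2+2\langle\nu_i-\nu_j,y+z\rangle\\&\ge2(h_i-h_j)+\|\nu_i-\nu_j\|\big(\|\nu_i-\nu_j\|-2\|z\|\big)\\&>2(h_i-h_j).\end{aligned}$$
Thus $x\in A_i$. If $\|\mu-\nu_i\|\le\varepsilon$, it follows that $A_i-\mu$ contains the open $\varepsilon$-neighborhood of $B_i$. Isoperimetry gives the first claim.

Let $z_M=\Phi^{-1}(1/M)$ and $f=(\ln\Phi)'$. The function $f$ is positive and decreasing, and $f(z)\ge-z$. For $\varepsilon\le1$,
$$\ln\big(M\Phi(z_M+\varepsilon)\big)\ge\varepsilon f(z_M+1).$$
Since $-z_M\sim\sqrt{2\ln M}$, the number $\kappa=\inf_{M\ge2}f(z_M+1)/\sqrt{\ln M}$ is positive. ∎

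### A.2 Proof of Lemma 2

Fix $\nu\in S$ with $\|\nu-\mu\|\le\varepsilon$. If $\nu$ is not rejected, maximality puts an output point within $4\varepsilon$ of $\nu$. So it suffices to show that $\nu$ is not rejected.

For $K\ge7/\kappa$, we have $\kappa\varepsilon\sqrt{\ln M}\ge\kappa KL\sqrt{(\ln2)/8}\ge2L$. By Lemma 1, every cell $A$ assigned to $\nu$ then satisfies
$$\mathbb E\hat P(A)\ge e^{-L}\gamma_\mu(A)\ge\frac1M\exp\Big(\frac{\kappa\varepsilon\sqrt{\ln M}}2\Big)\ge\frac1M+\frac{\kappa\varepsilon}{3M}.$$

These cells form a class of VC dimension at most $CmM^2$. Indeed, either there are at most $2^{mM}$ of them, or they are intersections of $M-1$ halfspaces in dimension at most $m$. With probability at least $1-e^{-m}/100$, all their deviations are therefore at most
$$CM\sqrt{m/b}=\frac CM\sqrt{M^4m/b}\le\frac{C\sqrt{800\,v}}M,$$
where we used $M^4\le16e^{t/2}$. For a large enough $K$, this is less than $\kappa\varepsilon/(3M)$. Then $\hat P(A)>1/M$ for every cell of $\nu$. ∎

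### A.3 Proof of Lemma 3

The expected number of negative labels is at most $k(1-e^{-L})\le kL$. With probability at least $0.95$, there are at most $20kL$ of them. Apply the VC inequality to the $k$ clean points $z_i$. With probability at least $0.94$,
$$\sup_H|\hat P(H)-\gamma_\mu(H)|\le20L+C\sqrt{d/k}.$$
The triangle inequality now gives
$$2\Phi(\|\hat\mu-\mu\|/2)-1=\sup_H|\gamma_{\hat\mu}(H)-\gamma_\mu(H)|\le C\big(L+\sqrt{d/k}\big).$$
This implies the claim when the right side is at most $1/2$. ∎

### A.4 Proof of Lemma 4

Put $z=b/a$. If $v\ge3g$, then $b/v\le\frac13\ln(e+z)$. Since $\ln x\le x^{2/3}$,
$$ae^{b/v}\le a(e+z)^{1/3}\le\frac{a(e+z)}{\ln(e+z)}\le3g\le v.$$

Next suppose that $v\ge ae^{b/v}$. Then $v\ge a$, and $s=b/v$ satisfies $se^s\le z$. Thus $s\le\ln(e+z)$, which means $v\ge b/\ln(e+z)$. Adding the two bounds gives $2v\ge g$.

For the last claim, take $a=m/k$ and $b=L_k^2$, and include the condition $v\ge L_k^2/m$. ∎

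### A.5 Proof of Lemma 5

(a) The pointwise maximum of the densities of the $\gamma_{\nu_\tau}$ factorizes over coordinates. Its integral is
$$\big(2\Phi(\varepsilon/\sqrt m)\big)^m\le(1+\varepsilon/\sqrt m)^m\le e^{\varepsilon\sqrt m}.$$
Let $P$ be the normalized maximum.

(b) If $\ell<\varepsilon$, take $P_\tau=\gamma_{\nu_\tau}$, whose divergence is $\varepsilon^2/2$.

Otherwise, write $r=d\gamma_{\nu_\tau}/d\gamma_0=e^{\varepsilon Z-\varepsilon^2/2}$, where $Z$ is standard normal under $\gamma_0$. With expectations taken under $\gamma_0$, define
$$Y=\max(0,e^{-\ell/2}r-1),\qquad\frac{dP_\tau}{d\gamma_0}=\frac{1+Y}{1+\mathbb EY}.$$
We have $\mathbb EY\le\mathbb E\max(0,r-1)=2\Phi(\varepsilon/2)-1\le\ell/2$. Hence $dP_\tau/d\gamma_0\ge e^{-\ell}r$.

Moreover, $Y\le|r-1|\,\mathbf 1\{Z>\ell/(2\varepsilon)\}$. Since $|r-1|\le|\ln r|\max(1,r)$, we have $\mathbb E(r-1)^4\le C\varepsilon^4$. By Cauchy–Schwarz,
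$$\mathrm{KL}(P_\tau\|\gamma_0)\le\chi^2(P_\tau\|\gamma_0)\le\mathbb EY^2\le C\varepsilon^2e^{-\ell^2/(16\varepsilon^2)}.\qquad∎$$

### A.6 Proof of Theorem 1, upper bound

Put $v_j=\max_{m\in\mathcal M_j}v(m)$. By Lemma 4, $\sum_jv_j\asymp\Psi$. Both halves of the proof use
$$T_j\ge2^{\,j-i+3}\,T_{i+1}e^{T_{i+1}}\qquad(j\ge i+4).\tag{6}$$
For $j=i+4$, this is the inequality $2^{2^{2^x}}\ge128xe^x$ at $x=T_{i+1}\ge2$. The general case follows from $T_{j+1}\ge2T_j$.

We may assume that $\Psi$ is below a small universal constant. Define $u_j=\max_i2^{-|i-j|}v_i$. Then
$$\sum_ju_j\le3\sum_jv_j,\qquad u_j\le2^{|i-j|}u_i.$$

**Step 1: crossing one scale.** Fix $j$ and $v\in[v_j,1]$, and write $t_k=L_k^2/v$. A *call with parameters $(k,m)$* runs PRUNE on at least $k/50$ of the first $k$ observations, with $M=\lfloor2^{t_k/8}\rfloor+1$. It returns at most $2^{t_k/8}$ points. The size conditions of Lemma 2 hold if its input has complexity at most $m$ and
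$$kv\ge me^{t_k/2}.\tag{7}$$

Let $m=\max\mathcal M_j$. We show that at most two calls reduce a set of complexity at most $m$ to at most $2^{T_j/4}$ points.

An $(m,v)$-good index exists. Replacing it by its minimum with $\lceil me^m/v\rceil$ keeps it good, because $t_k$ is non-decreasing. Good indices satisfy (7). So the least index $k$ satisfying (7) has $t_k\le m$ and $k\le2me^m/v$. Make the call $(k,m)$. If $t_k\le2T_j$, we are done.

Otherwise let $m'=\lceil t_k/2\rceil$. Then $T_j\le m'<t_k\le m$, so $m'\in\mathcal M_j$ and an $(m',v)$-good index $k'$ exists. Since $t_{k'}\le m'<t_k$, we have $k'<k$. The minimality of $k$ gives
$$m'e^{t_{k'}}\le k'v<me^{t_{k'}/2},$$
and hence $t_{k'}<2\ln m\le2T_j$. The first output has complexity at most $m'$. The call $(k',m')$ therefore applies, and it returns at most $2^{T_j/4}$ points.

All these parameters are deterministic. Both indices lie in $[T_j/v,\ 2T_{j+1}e^{T_{j+1}}/v]$.

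**Step 2: the estimator.** Set $V_J=\mathbb R^d$, and run stages $j=J,J-1,\dots,0$. Stage $j$ receives a subspace $V_j$ of dimension at most $\min(d,T_{j+1})$. It uses the data projected onto $V_j$. The positive mean of these data is the projection $\mu_j$ of $\mu$.

The stage takes $v=2u_j$, which is at least $v_j$ and, for $j\ge1$, at least $v_{j-1}$. It starts with $\varepsilon=K\sqrt v$ and a lattice $S\subset V_j$ of covering radius at most $\varepsilon$. After each call, it replaces $S$ by the output and multiplies $\varepsilon$ by $5$.

For $j\ge1$, apply Step 1 at scale $j$. The result has complexity at most $T_j=\max\mathcal M_{j-1}$. Then apply Step 1 at scale $j-1$. At most $2^{T_{j-1}/4}\le T_j$ points remain. Let $V_{j-1}\subset V_j$ be their span.

For $j=0$, apply Step 1 at scale $0$. At most $2^{1/4}$ points remain, so there is exactly one. This point is $\hat\mu$.

Each stage makes at most four calls. All accuracies are at most $1$ because $\Psi$ is small.

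**Step 3: disjoint batches.** Set $T_{-1}=1$. The indices used in stage $j$ lie in
$$\big[\,T_{j-1}/(2u_j),\ \ T_{j+1}e^{T_{j+1}}/u_j\,\big].$$
If $j\ge i+5$, then (6) and $u_j\le2^{j-i}u_i$ show that every index of stage $j$ is at least twice every index of stage $i$.

Label each call by its stage modulo $5$ and its position within the stage. Identify these $20$ labels with the residues modulo $20$. Give a call with index $k$ those observations in $(k/2,k]$ whose residue is its label. Calls with the same label use disjoint intervals, so all batches are disjoint.

Since $\Psi$ is small, $k\ge1/(2u_j)\ge200$. Each batch therefore has at least $k/40-1\ge k/50$ observations.

**Step 4: the error.** Given the earlier batches, the subspace and the input of a call are fixed, so Lemma 2 applies. The total failure probability is at most $\frac4{100}\sum_{j\ge0}e^{-T_{j-1}}<\frac15$.

If no call fails, the last list of stage $j$ contains a point within $5^4K\sqrt{2u_j}$ of $\mu_j$. This bounds $\|\mu_j-\mu_{j-1}\|$ for $j\ge1$, and $\|\mu_0-\hat\mu\|$ for $j=0$. The subspaces are nested and $\hat\mu\in V_0$, so
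$$\|\mu-\hat\mu\|^2=\sum_{j=1}^J\|\mu_j-\mu_{j-1}\|^2+\|\mu_0-\hat\mu\|^2\le2\cdot5^8K^2\sum_ju_j\le C\Psi.\qquad∎$$

### A.7 Proof of Theorem 1, lower bound

**Step 1: selecting scales.** Choose $m_j\in\mathcal M_j$ with $v(m_j)=v_j$. Put
$$w_j=v_j\min\Big\{\frac12,\ \frac1{\sum_iv_i}\Big\}.$$
Then $w_j\le1$, $w_j<v(m_j)$, and $\sum_jw_j\asymp\min(\Psi,1)$.

Call $j$ a *peak* if $w_j\ge2^{-|i-j|}w_i$ for all $i$. For any $l$, an index $j$ maximizing $2^{-|j-l|}w_j$ is a peak, by the triangle inequality. It also satisfies $w_l\le2^{-|j-l|}w_j$. Summing over $l$ shows that the peaks carry at least a third of $\sum_jw_j$. Let $\mathcal J$ consist of the peaks in one residue class modulo $4$, chosen to carry at least a twelfth of this sum.

For $i<j$ in $\mathcal J$, we have $2^{i-j}\le w_j/w_i\le2^{j-i}$. Together with (6), this gives
$$m_j\ge8m_i,\qquad w_jm_j\ge4w_im_i,\qquad\frac{m_j}{w_j}\ge\frac{m_ie^{m_i}}{w_i}.\tag{8}$$
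In particular, the intervals $I_j=(m_j/w_j,\ m_je^{m_j}/w_j]$, for $j\in\mathcal J$, are disjoint.

**Step 2: the prior on $\mu$.** Let $d_j=\lceil m_j/2\rceil$. By the first inequality in (8), $\sum_{j\in\mathcal J}d_j\le\max_{j\in\mathcal J}m_j\le d$. Reserve a separate block of $d_j$ coordinates for each $j\in\mathcal J$.

Fix a small constant $\eta\le1/12$, and put $\varepsilon_j=\eta\sqrt{w_j}$. On block $j$, let $\mu$ equal $\varepsilon_j\tau^{(j)}/\sqrt{d_j}$, where all signs are independent and uniform. Set the remaining coordinates of $\mu$ to zero.

**Step 3: the negative classes.** Given the signs, observation $k$ has independent blocks and is standard normal on the unused coordinates. Its law on block $j$ is chosen as follows.

1. If $L_k^2>w_jm_j$, use Lemma 5(a). We call the block *erased*.
2. If the block is not erased and $k\in I_j$, use Lemma 5(b) with $\ell=L_k/2$.
3. Otherwise, use Lemma 5(b) with $\ell=0$.

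By the second inequality in (8), the erased blocks satisfy
$$\sum_{j\text{ erased}}\varepsilon_j\sqrt{d_j}\le\eta\sum_{j\text{ erased}}\sqrt{w_jm_j}\le2\eta L_k\le L_k/2.$$
At most one block falls under case 2. The product law therefore dominates $e^{-L_k}\gamma_\mu$, so it has the form (1).

**Step 4: the information bound.** Suppose that block $j$ is not erased in observation $k$. Since $k$ is not $(m_j,w_j)$-good,
$$kw_j/m_j<\exp(L_k^2/w_j)\le e^{m_j}.$$
Thus case 3 occurs only when $k\le m_j/w_j$. In case 2, since $64\eta^2\le1/2$,
$$\exp\Big(-\frac{(L_k/2)^2}{16\varepsilon_j^2}\Big)\le\exp(-2L_k^2/w_j)\le\Big(\frac{m_j}{kw_j}\Big)^2.$$

Erased observations and the other blocks carry no information about $\tau^{(j)}$. Mutual information is at most the average divergence from any fixed reference law. Hence
$$I(\tau^{(j)};x_1,\dots,x_N)\le C\varepsilon_j^2\sum_{k\ge1}\min\Big\{1,\Big(\frac{m_j}{kw_j}\Big)^2\Big\}\le C\varepsilon_j^2\,\frac{2m_j}{w_j}\le4C\eta^2d_j.$$

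The signs are independent, so their individual mutual informations with the data sum to at most this amount. By Pinsker's inequality, a uniform sign with mutual information $I$ is guessed wrongly with probability at least $1/2-\sqrt{I/2}$. For a small enough $\eta$, the average error probability in every block is therefore at least $0.45$.

Given any $\hat\mu$, guess the signs from the signs of its coordinates. Let
$$H=\sum_{j\in\mathcal J}\frac{\varepsilon_j^2}{d_j}\,\#\{\text{wrong signs in block }j\},\qquad W=\sum_{j\in\mathcal J}\varepsilon_j^2.$$
Then $\|\hat\mu-\mu\|^2\ge H$, $H\le W$ and $\mathbb EH\ge0.45W$. So $\Pr(H>0.1W)\ge0.35/0.9>1/5$. Finally, $W\ge c\min(\Psi,1)$. ∎

### A.8 Proof of Theorem 2

**Lower bound.** For every $m\le d$, we have $\psi(m)\ge\min(m/n,L^2/m)$. Taking $m=\min\{d,\max(1,\lceil L\sqrt n\,\rceil)\}$ gives
$$\Psi\ge\tfrac12\min\{d/n,\ L^2,\ L/\sqrt n\}.$$
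Since $N=n+n'\le2\max(n,n')$, we also have
$$\Psi\ge\psi(d)\ge\tfrac12\min\Big\{\frac dn,\ \frac d{n'}+\frac{L^2}{\ln(e+n'L^2/d)}\Big\}.$$
Thus $\Psi\ge\rho/4$, and Theorem 1 applies.

**The estimator.** Compute the following candidates from the unlabeled sample alone.

- Let $\nu_0$ be the estimator of Lemma 3. Set $z(\nu_0)=3$ and $\mathrm{pen}(\nu_0)=0$.
- For integers $s,a\ge1$, run PRUNE with $M=2^s$ and $\varepsilon=2^a/\sqrt n$ on a lattice of covering radius at most $\varepsilon$. For each output point $\nu$, set $z(\nu)=2s+a+3$ and $\mathrm{pen}(\nu)=8z(\nu)/n$.

Repeated points count as different candidates. Summing the geometric series gives $\sum_\nu e^{-z(\nu)}<0.07$.

Let $\bar x$ be the mean of the positive sample. Let $\hat\nu$ minimize $\|\bar x-\nu\|^2+\mathrm{pen}(\nu)$. A minimizer exists because only finitely many candidates have penalty below any given level. Let $\hat\mu$ be the projection of $\hat\nu$ onto the ball of radius $\sqrt{20d/n}$ around $\bar x$.

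**Selection error.** Condition on the unlabeled sample and fix a candidate $\nu^*$. By a Gaussian union bound, with probability at least $0.93$ all candidates satisfy
$$\begin{aligned}2\langle\bar x-\mu,\nu-\nu^*\rangle&\le2\|\nu-\nu^*\|\sqrt{2z(\nu)/n}\\&\le\tfrac12\|\nu-\mu\|^2+\tfrac12\|\nu^*-\mu\|^2+8z(\nu)/n.\end{aligned}$$
The definition of $\hat\nu$ then gives
$$\tfrac12\|\hat\nu-\mu\|^2\le\tfrac32\|\nu^*-\mu\|^2+\mathrm{pen}(\nu^*)+\big[8z(\hat\nu)/n-\mathrm{pen}(\hat\nu)\big].$$
The bracket vanishes unless $\hat\nu=\nu_0$. In that case, either $\nu^*=\hat\nu$ or the bracket is at most $\mathrm{pen}(\nu^*)$. In all cases,
$$\|\hat\nu-\mu\|^2\le3\|\nu^*-\mu\|^2+4\,\mathrm{pen}(\nu^*).\tag{9}$$

**A good candidate.** Assume that $\rho'\le c$. If $L\le1/\sqrt n$, take $\nu^*=\nu_0$. By Lemma 3, the right side of (9) is at most $C\rho'$ with probability at least $0.94$.

If $L>1/\sqrt n$, put $v=3\rho'$, so that $v\ge L/\sqrt n>1/n$. Lemma 4 gives $n'v\ge d\exp(L^2/v)$. Choose $s=\lceil L^2/(8v)\rceil$, and choose $a\ge1$ with $2^a/\sqrt n\in[K\sqrt v,2K\sqrt v]$. By Lemma 2, with probability at least $0.99$ the corresponding list contains a point $\nu^*$ within $10K\sqrt v$ of $\mu$. Its penalty satisfies
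$$\mathrm{pen}(\nu^*)\le\frac Cn\Big(\frac{L^2}v+4^a\Big)\le Cv.$$
Again the right side of (9) is at most $C\rho'$.

Finally, by Markov's inequality the ball around $\bar x$ contains $\mu$ with probability at least $0.95$. On that event,
$$\|\hat\mu-\mu\|^2\le\min\{\|\hat\nu-\mu\|^2,\ 80d/n\}.$$
This also covers the case $\rho\le c<\rho'$. The total failure probability is at most $0.07+0.06+0.05<1/5$. ∎

### A.9 Proof of Theorem 3

The upper bound is Lemma 3, applied to the best $k$ in (2).

For the lower bound, put $w=\min(F,1)/2$ and $k_0=\min\{N,\lfloor d/w\rfloor\}$. Every index $k>k_0$ has $d/k<w$, and hence $L_k^2>w$.

Draw $\mu\sim\mathcal N(0,\frac w{40d}I_d)$. The adversary sets $x_i=z_i$ for $i\le k_0$. It then draws a decoy $\mu'$ from the posterior of $\mu$ given these observations. This posterior has covariance $\sigma^2I_d$, where
$$\sigma^2=(40d/w+k_0)^{-1}\in\Big[\frac w{41d},\frac w{40d}\Big].$$
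Thus $\|\mu-\mu'\|^2$ is distributed as $2\sigma^2\chi_d^2$. We use Markov's inequality for its upper tail. For the lower tail, we use $\Pr(\chi_d^2\le ad)\le(ea)^{d/2}$ for $a<1/e$. For a small universal $c$, the event
$$E=\{cw<\|\mu-\mu'\|^2\le w\}$$
therefore has probability at least $0.9$.

On $E$, let $\bar P$ be the normalized maximum of the densities of $\gamma_\mu$ and $\gamma_{\mu'}$. The normalizer is $2\Phi(\|\mu-\mu'\|/2)\le e^{\sqrt w}$, so $\bar P\ge\pi_k\gamma_\mu$ for every $k>k_0$. For these indices, the adversary draws the negative points independently from $(\bar P-\pi_k\gamma_\mu)/(1-\pi_k)$. Outside $E$, it leaves all points unchanged.

Given $(\mu,\mu',x_1,\dots,x_{k_0})$ in $E$, the remaining observations are independent with law $\bar P$. This law is symmetric in $\mu$ and $\mu'$. Given the first $k_0$ observations, $\mu$ and $\mu'$ are independent with the same law. Hence, on $E$, the joint law of $(\mu,\mu',x_1,\dots,x_N)$ is invariant under exchanging $\mu$ and $\mu'$.

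Any $\hat\mu$ is at distance at least $\|\mu-\mu'\|/2$ from one of the two points. Therefore
$$\Pr\big(\|\hat\mu-\mu\|^2>cw/4\big)\ge\tfrac12\Pr(E)\ge0.45>\tfrac15.\qquad∎$$
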